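# One Wide Layer Removes Bad Valleys from Deep Nets and GANs for Exactly Three Families of Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape results for GANs are proved for freely moving samples, but a generator is trained through its weights. Sun, Fang and Schwing conjectured that one wide layer closes this gap: if the last hidden layer has $n$ neurons for $n$ inputs, then every parameter has a non-increasing path to a global minimum, for any depth and any continuous activation. They stated this for convex losses and for the relativistic pairing GAN. We disprove both conjectures and determine what is true instead.

Among continuous non-polynomial activations, bad valleys are absent from all such architectures if and only if the activation is constant on no interval. If layers of width one are excluded, they are absent if and only if the activation belongs to one of three explicit families. These contain ReLU but not hard swish. For their piecewise analytic members, the valleys of *every* loss in parameter space correspond one-to-one to its valleys in function space. For deep ReLU nets, this lowers the width required of all hidden layers but the last from $n$ to $2$.

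## 1 Introduction

A global landscape result says that no starting point is cut off from the optimum by a barrier. For GANs [2], as for supervised learning, such a result has two halves.

On the function-space side, the $n$ outputs of the net are free variables. For a convex loss there is nothing to prove. For GANs, Sun, Fang and Schwing [12] showed that separable losses (SepGAN) have exponentially many bad strict local minima, while the relativistic pairing loss (RpGAN) of [5] has none. This result is one motivation for R3GAN [4].

On the parameter-space side, one must show that the net adds no barriers of its own. In [12] this is done for certain analytic activations, and only on a dense set of parameters. Two conjectures in [12, Appendix K.2] assert that a wide last hidden layer suffices for every activation and every parameter.

The excluded parameters matter for three reasons. **First**, they include all those at which the net maps different inputs to the same features, which for a generator is mode collapse. **Second**, for ReLU such parameters fill open sets. **Third**, the GAN losses of [12] are discontinuous, so even a small perturbation of the weights can raise them by a fixed amount.

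*Table 1: Landscape results for fully connected nets on $n$ inputs.*

| Work | Activation | Widths | Conclusion |
|---|---|---|---|
| [13] | continuous | one hidden layer, $\ge n$ | no bad valleys |
| [7] | continuous | last hidden layer $\ge n$ | no bad set-wise strict local minima |
| [8] | strictly monotone, onto, non-degenerate | one layer $\ge n$, then decreasing | no bad valleys |
| [8] | ReLU | all hidden layers $\ge n$ (resp. $2n$) | no bad valleys (resp. connected sublevel sets) |
| [12] | certain analytic ones | last hidden layer $\ge n$ | RpGAN descent paths from a dense set |
| **This work** | exact classification, including ReLU | last hidden layer $\ge n$, others $\ge2$ | same valleys as in function space |

**Challenges and our solutions.** A wide last layer can fit any outputs, unless the earlier layers send two inputs to the same point. We reduce the problem to whether such ties can be undone without creating new ones. This leads to a rigidity question about affine maps of the line, which we solve for all continuous activations. A second obstacle is that the last layer's linear system is singular at the moment a tie is undone. We solve it over the ring of convergent power series, which keeps the outputs exactly fixed.

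**Our contributions.**

- *For which activations is one wide layer enough?* We give necessary and sufficient conditions, with and without layers of width one (Theorems 1 and 2).
- *Does the net change the landscape of a non-convex loss?* For piecewise analytic activations meeting these conditions it does not, whatever the loss (Theorem 3).
- *Is RpGAN benign from every parameter?* Among piecewise analytic activations, it is under exactly the same conditions. For hard swish it fails with Gaussian latent samples on every sufficiently large data set (Theorem 4).

Further related work is in Appendix A.

## 2 Difference of Function Space and Parameter Space

Consider a net with input dimension $d_0$, hidden widths $d_1,\dots,d_L$ and output dimension $d$:
$$G_w(z)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1z+b_1)\cdots+b_L\big)+b_{L+1}.$$
Fix inputs $z_1,\dots,z_n$ and put $F(w)=(G_w(z_1),\dots,G_w(z_n))\in\mathbb R^{d\times n}$. A function-space loss is any function $g:\mathbb R^{d\times n}\to\mathbb R$. Its parameter-space version is $g\circ F$.

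**Assumption 2.1** (in force throughout). The activation $\sigma$ is continuous and not a polynomial, the $z_i$ are distinct, and $d_L\ge n$.

Polynomials are excluded because at a fixed depth they cannot fit large data sets.

**Definition 2.1.** A point is *global-min-reachable* (GMR) [12] if a continuous path with non-increasing loss leads from it to a global minimum. For a continuous loss, a *bad valley* [10] is a connected component of a set $\{\text{loss}<\alpha\}$ on which the infimum exceeds the global infimum.

No point of a bad valley is GMR. The two conjectures are as follows.

**Conjecture A** [12, Conjecture K.1]. For any depth and activation, every $w$ is GMR for a convex supervised loss.

**Conjecture B** [12, Conjecture 1]. If the generator and discriminator can fit arbitrary values on the samples, then every $w$ is GMR for RpGAN, while this fails for SepGAN.

The generator in [12] is written without biases. We include them, since otherwise Conjecture A fails for a simpler reason (Claim 3.2).

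## 3 Landscape Analysis of Deep Nets: Intuition and Toy Results

**Ties and traps.** Call layers $1,\dots,L-1$ the *backbone*, with parameters $v$, and call the remaining two layers the *head*. Let $\xi_i(v)$ be the output of the backbone on $z_i$. Indices $i,j$ are *tied* if $\xi_i(v)=\xi_j(v)$. Ties partition the inputs into *classes*.

For a set $E$ of pairs of distinct indices, let $\mathcal U(E)$ be the open set of backbones that tie no pair in $E$. Let $\mathcal U^*$ be the set of backbones with no ties.

**Definition 3.1.** A *trap* is a connected component of some $\mathcal U(E)$ that does not meet $\mathcal U^*$.

In a trap, the existing ties cannot all be undone without first tying a pair that the loss may need to keep apart.

**One neuron.** Take a backbone with a single neuron $\sigma(u(z))$, where $u:\mathbb R\to\mathbb R$ is affine and initially the identity. For ReLU, raising the bias undoes every tie and creates none. A second flat piece changes this.

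**Claim 3.1.** Let $\sigma(t)=t_+-(t-1)_++(t-2)_+$. The inputs $-2,-1,0,0.1,0.9,1,2,2.1$ have a trap.

*Proof.* The inequalities $u(0.1)>0$, $u(0.9)<1$, $u(2.1)>2$ define a triangle around the identity. On its closure the slope of $u$ lies in $[5/6,5/4]$. Its three sides therefore tie the pairs $(0,0.1)$, $(0.9,1)$ and $(2,2.1)$, respectively. A path that keeps these pairs apart stays in the triangle. There $u(-2)<u(-1)<0$, so $-2$ and $-1$ remain tied. $\square$

**Claim 3.2.** Let $k\ge2$, $L\ge2$ and $n=3k+1$. Consider a ReLU net *without biases*, with $d_0=3$, $d_1=k$, $d_L\ge n$ and all other hidden widths at least two. For some data that the net can fit, the square loss has a bad valley.

The proof is in Appendix C.5.

## 4 Main Theoretical Results

### 4.1 Landscape Results for Continuous Activations

A *plateau* of $\sigma$ is a maximal interval of positive length on which $\sigma$ is constant.

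**Theorem 1.** The following are equivalent.

1. For all architectures and inputs, no convex $g$ has a bad valley in parameter space.
2. $\sigma$ has no plateau.

Thus Conjecture A fails even for ReLU with biases. That counterexample has a layer of width one. Excluding such layers gives a larger class.

**Definition 4.1.** The activation $\sigma$ is *admissible* if it belongs to one of the following families.

- **(F1)** It has no plateau.
- **(F2)** It is monotone, and its plateaus have at most two finite endpoints in total.
- **(F3)** $\sigma(t)=\varphi(\max\{\alpha(t-c),\beta(c-t)\})$ with $\alpha,\beta>0$, where $\varphi$ is constant on one of $[0,1]$ and $[1,\infty)$ and strictly monotone on the other.

**Theorem 2.** Consider all architectures whose hidden widths are at least two, and all inputs. The following are equivalent.

1. No convex $g$ has a bad valley in parameter space.
2. $\sigma$ is admissible.
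3. $F$ is onto, and $F^{-1}(\Omega)$ is connected for every connected open $\Omega\subset\mathbb R^{d\times n}$.

If $\sigma$ is not admissible, the square loss has a bad valley on suitable data for $L=2$ and any prescribed $d_1$.

### 4.2 Landscape Results for Arbitrary Losses and GANs

Call $\sigma$ *piecewise analytic* if $\mathbb R$ is a finite union of closed intervals, on each of which $\sigma$ agrees with a function analytic in a neighborhood of that interval.

**Assumption 4.1.** The activation is piecewise analytic. Moreover, either it has no plateau, or it is admissible and all hidden widths are at least two.

**Theorem 3.** Suppose Assumption 4.1 holds, and let $g:\mathbb R^{d\times n}\to\mathbb R$ be any function.

1. A parameter $w$ is GMR for $g\circ F$ if and only if $F(w)$ is GMR for $g$.
2. Suppose all hidden widths are at least two. Then $F^{-1}(S)$ is nonempty and path-connected for every nonempty path-connected $S$. In particular, for every $\alpha$, the path components of $\{g\circ F\le\alpha\}$ correspond one-to-one to those of $\{g\le\alpha\}$.

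**Corollary 4.1.** Let $\sigma$ be piecewise analytic, and consider convex losses that attain their minimum. Conjecture A holds if and only if $\sigma$ has no plateau. Restricted to hidden widths at least two, it holds if and only if $\sigma$ is admissible.

Now let $x_1,\dots,x_n\in\mathbb R^d$ be distinct data points, with $n\ge2$. The RpGAN loss is
$$g_{\rm R}(Y)=\sup_{f\in C(\mathbb R^d)}\frac1n\sum_{i=1}^n h\big(f(x_i)-f(y_i)\big),$$
where $h$ is concave, $\sup h=0$ and $h(0)<0$. A discriminator net that can fit arbitrary values at $2n$ points gives the same supremum. Let $g_{\rm SP}$ be any SepGAN loss covered by [12, Theorem 1].

**Theorem 4.** Let $\sigma$ be piecewise analytic. Then $F$ is onto, and the following hold.

1. Under Assumption 4.1, every $w$ is GMR for $g_{\rm R}\circ F$, while some $w$ is not GMR for $g_{\rm SP}\circ F$.
2. Suppose $\sigma$ is not admissible. Fix $L\ge2$, any widths $d_1,\dots,d_{L-1}$, and $d_0\ge d_1$; if $\sigma$ has an unbounded plateau, $d_0\ge2$ suffices. Let $z_1,z_2,\dots$ be independent standard Gaussians. Almost surely, for all large $n$, all data sets and all $d_L\ge n$, some $w$ is not GMR for $g_{\rm R}\circ F$.
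3. The conclusion of part 2 also holds for every admissible $\sigma$ with a plateau, when $L=3$ and $(d_0,d_1,d_2)=(2,2,1)$.

The positive results are proved in Appendix B, the negative ones in Appendix C, and Theorem 4 in Appendix D.

### 4.3 Discussion of Implications

**Few parameters suffice.** A ReLU net with hidden widths $2,\dots,2,n$ has $(d+3)n+O(d+d_0+L)$ parameters, while fitting arbitrary outputs takes at least $dn$. By Theorem 3, every convex loss of this net has path-connected sublevel sets, on every data set.

**The width $n$ is sharp for connectivity.** Suppose $d_L=n-1\ge2$ and the columns of $Y$ are affinely independent. On $F^{-1}(Y)$, the last hidden features and the constant vector form an invertible $n\times n$ matrix. Swapping two neurons flips its determinant, so $F^{-1}(Y)$ is disconnected.

**Other backbones.** Part 1 of Theorem 3 also holds for any backbone that is analytic in its parameters and can separate each pair of inputs. In that case $\mathcal U^*$ is the complement of finitely many proper analytic sets, hence dense, and Appendix B.4 applies unchanged. This covers convolutional, residual and attention backbones with analytic activations.

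**Paths and algorithms.** Our paths have flat stretches and may pass through large weights. We do not claim that gradient methods follow them.

## 5 Case Study of Standard Activations

All activations in Table 2 are piecewise analytic, so each entry applies to both conjectures.

*Table 2: Is every parameter GMR?*

| Activation | All architectures | Hidden widths $\ge2$ |
|---|---|---|
| tanh, sigmoid, softplus, leaky ReLU, ELU, GELU, swish, sine | yes | yes |
| ReLU, squared ReLU, ReLU6, hard tanh, soft threshold, hat function | no | yes |
| hard swish, the function of Claim 3.1 | no | no |

Hard swish [3], given by $t\min\{(t+3)_+,6\}/6$, was designed as a cheap substitute for swish. It is not monotone and its only plateau is a half-line, so it lies in none of the three families. The two activations thus fall at opposite ends of the classification.

## 6 Conclusion

We determined the continuous non-polynomial activations for which one wide last layer removes bad valleys. For piecewise analytic ones, this settles both conjectures of [12], and in the positive cases reduces the parameter-space landscape of any loss to its function-space landscape.

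For admissible activations that are not piecewise analytic, we rule out bad valleys but do not obtain an exactly non-increasing path from every point. We also do not classify polynomial activations or nets without biases.

## Appendix A: Related Work

**One hidden layer.** Venturi et al. [13] proved Conjecture A for $L=1$, by silencing linearly dependent neurons and then moving them. Nguyen [8, 9] used spare neurons to connect sublevel sets. Lemma B.1 is a version of these arguments and is not new.

**Deep nets.** Li et al. [7] exclude bad set-wise strict local minima for all continuous activations. Such minima are compact, whereas our valleys contain a silent neuron with arbitrary incoming weights, so there is no conflict. Descent paths from generic parameters appear in [7, 11], and nets with many skip connections to the output are treated in [10]. The positive half of Theorem 1 uses the same perturbation idea as these works. That idea does not apply when $\sigma$ has a plateau, and it does not keep the outputs fixed.

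**GANs.** The function-space results used in Theorem 4, and the idea of transferring them by lifting paths, are from [12].

## Appendix B: Proofs of the Positive Results

For $Y\in\mathbb R^{d\times n}$, let $E_Y=\{(i,j):y_i\ne y_j\}$. We identify a neuron with its affine pre-activation function.

### B.1 The head

We use the theorem of [6]: for continuous non-polynomial $\sigma$, the functions $\sigma\circ u$ with $u$ affine span a dense subspace of $C(K)$ for every compact $K$. On a finite set they therefore span all functions.

**Lemma B.1.** Fix $v$. The attainable outputs form the linear space $S(v)=\{Y:v\in\mathcal U(E_Y)\}$. There is a head $H_v(Y)$ with output $Y$, depending affinely on $Y\in S(v)$, to which every head with output $Y$ can be joined by a path with constant output.

*Proof.* Suppose there are $r$ classes, and regard the values of each neuron as a vector in $\mathbb R^r$. Fix neurons $\psi_1,\dots,\psi_{r-1}$ that form a basis together with $\mathbf 1$.

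If a neuron is a linear combination of $\mathbf 1$ and the other neurons, we can continuously transfer its output weight to them and to the output bias. The output does not change, and the silenced neuron can then be moved anywhere.

Suppose neurons $1,\dots,i-1$ already equal $\psi_1,\dots,\psi_{i-1}$, where $i\le r-1$. Since $d_L\ge r$, the neurons and $\mathbf 1$ are linearly dependent, and the dependence must involve some neuron $j\ge i$. If $j\ne i$, silence neuron $j$ and make it a copy of neuron $i$. In either case neuron $i$ can now be silenced and moved to $\psi_i$.

Finally, transfer the weights of all neurons $j\ge r$ to the basis, and move those neurons to zero. The remaining output weights are unique and linear in $Y$. $\square$

In particular, for fixed $v$, the heads with output in a given convex set form a path-connected or empty set.

### B.2 The backbone

**Lemma B.2.** An open set $P\subset\mathbb R^a\times\mathbb R^b$ is connected if its projection to $\mathbb R^a$ and all its nonempty fibers are connected.

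*Proof.* If $P$ splits into two nonempty open sets, each fiber lies in one of them. Their projections are then disjoint open sets that split the projection of $P$. $\square$

**Lemma B.3.** Let $\sigma$ be admissible. Then $\mathcal U^*\ne\emptyset$. If $\sigma$ has no plateau, $\mathcal U^*$ is dense. If all backbone widths are at least two, every $\mathcal U(E)$ is connected.

*Proof.* First consider one layer with inputs $q_1,\dots,q_n$. Call a neuron $u$ *active* if no $u(q_i)$ lies in a plateau. Call it *separating* if $\sigma(u(q_i))\ne\sigma(u(q_j))$ whenever $q_i\ne q_j$.

**Step 1: separating neurons are dense among active ones.** There are at most two plateaus, so the active neurons form a nonempty open set. For $q_i\ne q_j$, the linear map $u\mapsto(u(q_i),u(q_j))$ is onto $\mathbb R^2$, hence open. If $\sigma(u(q_i))=\sigma(u(q_j))$ held on an open set of active neurons, $\sigma$ would be constant near $u(q_i)$, a contradiction. So each of these finitely many equations defines a nowhere dense subset.

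Applying this layer by layer proves the first two assertions.

**Step 2: making a neuron active.** Suppose the layer has neurons $u_1,\dots,u_k$ with $k\ge2$, and that it keeps the pairs in $E$ apart. This is an open condition. If $\sigma$ has a plateau, replace $u_1$ by $A_\tau\circ u_1$, where $A_\tau$ is the following path of affine maps starting at the identity.

- If the only plateau is a half-line, translate away from it.
- If the plateaus are two half-lines, contract towards a point $c$ strictly between them.
- If the plateau is bounded, dilate from an interior point $c$, after perturbing $u_1$ so that no $u_1(q_i)$ equals $c$.

In family (F3), take the point $c$ from Definition 4.1. In each case the neuron eventually becomes active. Moreover,
$$\sigma(A_\tau s)=\sigma(A_\tau t)\ \Longrightarrow\ \sigma(s)=\sigma(t).$$
In (F2), this holds because $A_\tau^{-1}I\subset I$ for every plateau $I$. In (F3), $A_\tau$ rescales the argument of $\varphi$, and the preimage of the flat part of $\varphi$ lies in that flat part. So no pair of $E$ becomes tied.

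**Step 3: connecting.** By Step 1, a small perturbation makes $u_1$ separating. The other neurons can now move freely, and we move them to a fixed separating neuron $o$. Then $u_1$ is free, and we move it to $o$ as well. Thus, whenever $q_i\ne q_j$ for all $(i,j)\in E$, the layer parameters that keep $E$ apart form a nonempty connected set. Lemma B.2 and induction on the number of layers finish the proof. $\square$

### B.3 Positive parts of Theorems 1 and 2

**Theorem 1, (2)⇒(1).** A convex $g$ is continuous, so each component of $\{g\circ F<\alpha\}$ is open. By Lemma B.3 it contains a point with $v\in\mathcal U^*$. By Lemma B.1 it then attains every output in the convex set $\{g<\alpha\}$, so it is not a bad valley.

**Theorem 2, (2)⇒(3).** The map $F$ is onto because $\mathcal U^*\ne\emptyset$. Let $B$ be an open ball of outputs. The open set $F^{-1}(B)$ has connected fibers over the backbone, by Lemma B.1. Its projection is $\bigcup_{Y\in B}\mathcal U(E_Y)$, a union of connected sets that all contain $\mathcal U^*$. So $F^{-1}(B)$ is connected by Lemma B.2. Any two points of $\Omega$ are linked by a chain of overlapping balls in $\Omega$, and overlapping balls have overlapping preimages.

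**Theorem 2, (3)⇒(1).** Take $\Omega=\{g<\alpha\}$. $\square$

### B.4 Keeping the outputs fixed, and proof of Theorem 3

**Lemma B.4.** Let $\sigma$ be piecewise analytic. Two points of $F^{-1}(Y)$ whose backbones lie in the same component of $\mathcal U(E_Y)$ are joined by a path in $F^{-1}(Y)$.

*Proof.* **Step 1: reduction to a local statement.** Join the backbones by a polygonal path $v(t)$ in $\mathcal U(E_Y)$. It suffices to find, on each side of each time $t_0$, a short closed interval ending at $t_0$ and a continuous family of heads on it with output $Y$. By compactness, finitely many such intervals cover the path. At each junction we pause the backbone and switch heads using Lemma B.1. By symmetry we treat small $t\ge t_0=0$.

**Step 2: a module of features.** Let $\mathcal O$ be the ring of convergent real power series in $t$. It is a local principal ideal domain with maximal ideal $(t)$.

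If $s\in\mathcal O$, then $s(t)-s(0)$ has constant sign for small $t>0$. Hence $\sigma(s(t))$ agrees with an element of $\mathcal O$ for small $t\ge0$. By induction over the layers, so does every coordinate of $\xi_i(v(t))$.

Choose a linear functional that takes distinct values on the distinct points $\xi_i(v(0))$, and let $s_i\in\mathcal O$ be its value on $\xi_i(v(t))$. Let $M\subset\mathcal O^n$ be the module generated by
$$\phi_{a,b}=\big(\sigma(as_i+b)\big)_{i=1}^n,\qquad a,b\in\mathbb R.$$
It is free of rank at most $n$, so $M/tM$ has dimension at most $n$. By Nakayama's lemma [1, Proposition 2.8], elements that span $M/tM$ generate $M$. Thus $n$ of the $\phi_{a,b}$ generate $M$. We use these as neurons of the head.

Each row of $Y$ is constant on the classes of $v(0)$. If the indicator vector of every class lies in $M$, then each row of $Y$ is an $\mathcal O$-linear combination of our $n$ neurons. The coefficients are the required continuous output weights.

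**Step 3: indicators, when some piece of $\sigma$ is not a polynomial.** For each $p\ge0$, choose $b$ inside that piece with $\sigma^{(p)}(b)\ne0$. Modulo $t^N$, the map $a\mapsto\phi_{a,b}$ is smooth near $0$ and takes values in the finite-dimensional image of $M$. Its $p$-th derivative at $0$ is $\sigma^{(p)}(b)(s_i^p)_i$.

Hence $(s_i^p)_i\in M+t^N\mathcal O^n$ for every $N$. The intersection of these modules is $M$, by Krull's theorem [1, Corollary 10.19]. So $M$ contains $(P(s_i))_i$ for every polynomial $P\in\mathcal O[X]$.

For a class $C$, put
$$P_1=\prod_{i\in C}(X-s_i),\qquad P_2=\prod_{j\notin C}(X-s_j).$$
Their resultant $\prod_{i\in C,\,j\notin C}(s_i-s_j)$ is nonzero at $t=0$, so it is a unit of $\mathcal O$. Thus $Q_1P_1+Q_2P_2=1$ for some $Q_1,Q_2\in\mathcal O[X]$. Evaluating $Q_2P_2$ at the $s_i$ gives the indicator of $C$.

**Step 4: indicators, when all pieces are polynomials.** Near some breakpoint $e$ we have a finite expansion
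$$\sigma(e+\tau)=\alpha_0+\sum_{p\ge1}\big(\alpha_p\tau^p+\beta_p\tau_+^p\big),$$
with $\beta_p\ne0$ for some $p$. Fix such a $p$, and a bounded open interval $J$ containing all the $s_i(0)$.

For fixed $\theta$ and small $a>0$, the function $s\mapsto\sigma(e+a(s-\theta))$ on $J$ is a polynomial in $a$. Its coefficient $\alpha_p(s-\theta)^p+\beta_p(s-\theta)_+^p$ is therefore a linear combination of neurons on $J$.

Take the $p$-th finite difference of this coefficient in $\theta$, with a small step. The result is constant on each side of a short interval, and the two constants differ. Combining such steps with constants gives a function equal to $1$ near the value $s_i(0)$ of one class and $0$ near the others. For small $t$, its values at the $s_i(t)$ form the indicator of that class. $\square$

**Proof of Theorem 3.** Let $Y=F(w)$. By Lemma B.3, the component of $\mathcal U(E_Y)$ containing the backbone of $w$ contains some $v^*\in\mathcal U^*$. By Lemma B.4, we can move from $w$ to $(v^*,H_{v^*}(Y))$ with constant output. From there, any path $Y(t)$ starting at $Y$ is followed exactly by $(v^*,H_{v^*}(Y(t)))$.

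This gives the "if" direction of part 1. The other direction holds because $F$ is continuous and onto.

If all hidden widths are at least two, then $\mathcal U(E_Y)$ is connected, so $F^{-1}(Y)$ is path-connected by Lemma B.4. Together with the lifting of paths, this gives part 2. $\square$

## Appendix C: Proofs of the Negative Results

### C.1 Traps give bad valleys

**Lemma C.1.** Every trap contains a nonempty open set $\mathcal T$ with the following properties. The partition into classes is constant on $\mathcal T$ and has a class with at least two elements. At every boundary point of $\mathcal T$, the partition is strictly coarser. Moreover, the square loss with $d=1$ has a bad valley for suitable labels.

*Proof.* Take a point of the trap with the largest number of classes, and let $E'$ be the set of all pairs that it separates. Let $\mathcal T$ be its component in $\mathcal U(E')$. This set lies in the trap, so by maximality its partition is constant. At a boundary point the existing ties persist by continuity, and some pair of $E'$ becomes tied.

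Number the classes, and give the inputs in class $c$ the label $\varepsilon c$. Then add $+1$ and $-1$ to the labels of two inputs $a,b$ in one class. Over $\mathcal T$, the sum of squared errors has minimum $2$, by Lemma B.1. Over $\partial\mathcal T$ it is at least $2+\varepsilon^2/2$. So some component of $\{\text{loss}<2+\varepsilon^2/2\}$ has infimum $2$.

Since $\sigma$ is not constant, some parameter has a larger output at $a$ than at $b$. When $\varepsilon=0$, a small multiple of this output has loss below $2$. The same holds for small $\varepsilon>0$, so the component is a bad valley. $\square$

We construct traps by compactness. Let $\Phi_\alpha(x)$ be a jointly continuous real-valued family with base parameter $\alpha_0$. Say that $\alpha$ *breaks* the pair $(x,x')$ if
$$\Phi_{\alpha_0}(x)<\Phi_{\alpha_0}(x'),\qquad\text{and}\qquad \Phi_\beta(y)\ge\Phi_\beta(y')\ \text{ for all }(\beta,y,y')\text{ near }(\alpha,x,x').$$
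This is an open condition, so taking a finite subcover gives the following.

**Observation C.2.** Suppose every $\alpha$ in a compact set $S$ breaks a pair of points in an open set $\Omega$. Then there are finitely many nonempty open subsets of $\Omega$ with this property. Any list of inputs meeting all of them has a set $E$ of pairs in $\Omega$ with $\Phi_{\alpha_0}(z_i)<\Phi_{\alpha_0}(z_j)$, such that every $\alpha\in S$ violates one of these strict inequalities.

### C.2 Rigidity of non-admissible activations

**Lemma C.3.** Suppose $\sigma$ is not admissible. There is $R>0$ such that for every affine $A:\mathbb R\to\mathbb R$ close enough to the identity, but different from it, there are $s,t\in(-R,R)$ with $\sigma(s)<\sigma(t)$ and one of the following:

- $\sigma(As)>\sigma(At)$;
- $As$ and $At$ lie in the interior of the same plateau.

*Proof.* Suppose not. Then there are maps $A_k\to\mathrm{id}$, with $A_k\ne\mathrm{id}$, such that for $s,t\in(-k,k)$:

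- **(P1)** If $\sigma(s)<\sigma(t)$, then $\sigma(A_ks)\le\sigma(A_kt)$.
- **(P2)** If $A_ks,A_kt$ lie in the interior of one plateau, then $\sigma(s)=\sigma(t)$.

We show that $\sigma$ is admissible. We may assume it has a plateau. Throughout, $k$ is large.

**Step 1: at most two plateau endpoints.** Let $e$ be the right endpoint of a plateau $I$. If $A_ke<e$, then $A_k$ maps a neighborhood of $e$ into the interior of $I$. This contradicts (P2), since $\sigma$ is not constant near $e$. So $A_ke\ge e$. Likewise, $A_ke\le e$ at a left endpoint.

A nonzero affine function, such as $A_k-\mathrm{id}$, cannot have weakly alternating signs at three points. So if a bounded plateau exists, it is the only plateau, and it contains the unique fixed point of $A_k$. In every case there are at most two finite endpoints. If $\sigma$ is monotone, it lies in (F2).

**Step 2: a non-monotone $\sigma$ is unimodal.** After replacing $\sigma$ by $-\sigma$ if necessary, there are $s<m<t$ with $\sigma(m)<\min\{\sigma(s),\sigma(t)\}$. Let $K\subset(s,t)$ be the set of minimizers of $\sigma$ on $[s,t]$. We have $A_k^{\pm1}K\subset(s,t)$.

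Suppose there is $u\in A_k^{-1}K\setminus K$. For $v\in K$, property (P1) gives $\sigma(A_kv)\le\sigma(A_ku)$, so $A_kv\in K$. Hence in any case $B_kK\subset K$, where $B_k$ is $A_k$ or $A_k^{-1}$.

If $K$ is not a single point, $B_k$ has slope below one. A gap $J$ of $K$ would then give a longer interval $B_k^{-1}J$ that overlaps $J$ and avoids $K$, which is impossible. So $K$ is an interval $[a,b]$, and it contains the fixed point of $A_k$.

Suppose there were also a triple whose middle value exceeds both outer values. The same argument gives an interval $K'$ of maximizers containing that fixed point. Both $K$ and $K'$ are components of level sets, so $K=K'$. But $\sigma$ is larger just outside $K$ and smaller just outside $K'$, a contradiction.

Thus $\sigma$ is quasi-convex: it is non-increasing to the left of $K$ and non-decreasing to the right. By Step 1, either $K$ is the only plateau, or $a=b$ and all plateaus are half-lines.

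**Step 3: matched pairs.** Let $e_-<a$ and $e_+>b$ be the endpoints of the half-line plateaus, taken infinite if absent. Then $\sigma$ is strictly monotone on $(e_-,a]$ and on $[b,e_+)$.

Call $(s,t)\in(e_-,a)\times(b,e_+)$ *matched* if $\sigma(s)=\sigma(t)$. Perturbing $t$ in both directions and using (P1) gives $\sigma(A_ks)=\sigma(A_kt)$.

The map $A_k$ is a dilation with center $c_k\in K$ and ratio $\lambda_k\to1$. By Step 1, $\lambda_k>1$ if $a<b$, and $\lambda_k<1$ if $a=b$. In both cases $A_k$ maps matched pairs in $(-k,k)^2$ to matched pairs. Pass to a subsequence with $c_k\to c$, and take powers of $A_k$ whose ratios converge to a given $\lambda$. The intermediate iterates stay bounded, so every matched pair satisfies
$$\sigma(c+\lambda(s-c))=\sigma(c+\lambda(t-c)).\tag{1}$$
This holds for all $\lambda\ge1$ if $a<b$, and for all $0<\lambda\le1$ if $a=b$.

**Step 4: the case $a<b$.** Let the matched pair tend to $(a,b)$ in (1). Strict monotonicity outside $K$ then forces $a<c<b$. So $\sigma$ lies in (F3), with $\alpha=1/(b-c)$ and $\beta=1/(c-a)$.

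**Step 5: the case $a=b=c$.** By (1) and strict monotonicity, all matched pairs have the same ratio $\kappa=(c-s)/(t-c)$. After a reflection, assume $e_-$ is finite.

We claim $\sigma\le\sigma(e_-)$ on $[c,\infty)$. Otherwise $\sigma(t_0)=\sigma(e_-)$ for some $t_0\in(c,e_+)$. Take $s=e_--1$, and $t>t_0$ so close to $t_0$ that $A_kt<t_0$. Then $\sigma(s)<\sigma(t)$ but $\sigma(A_ks)>\sigma(A_kt)$, contradicting (P1).

So every $t\in(c,e_+)$ is matched to $c-\kappa(t-c)>e_-$, and $e_+$ is finite. The claim with the two sides exchanged gives $\sigma(e_+)=\sigma(e_-)$. Hence $\sigma$ lies in (F3), with $\alpha=1/(e_+-c)$ and $\beta=1/(c-e_-)$. $\square$

### C.3 Traps in the first layer

**Lemma C.4.** Suppose $\sigma$ is not admissible, and that $L=2$ or that $L>2$ and $\sigma$ is piecewise analytic. Let $d_0\ge d_1$, or $d_0\ge2$ if $\sigma$ has an unbounded plateau. There are finitely many nonempty open sets such that every list of inputs meeting all of them has a trap.

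*Proof.* **Step 1: a private region for each neuron.** Take $R$ from Lemma C.3 and a plateau $I$. We choose first-layer neurons $u_j$, affine segments $\gamma_j:[-R,R]\to\mathbb R^{d_0}$ and a point $x^0$ such that
$$u_j(\gamma_j(t))=t,\qquad u_i(\gamma_j(t))\in\operatorname{int}I\ \ (i\ne j),\qquad u_i(x^0)\in\operatorname{int}I\ \ (\text{all }i).$$
If $d_0\ge d_1$, let $u_j$ be the $j$-th coordinate. Put $x^0=(p,\dots,p)$ with $p\in\operatorname{int}I$, and let $\gamma_j$ vary the $j$-th coordinate of $x^0$.

If $I$ is unbounded, assume after a reflection that it is unbounded below. Take distinct unit vectors $p_j$, a large $N$, and
$$u_j(x)=N(\langle p_j,x\rangle-1),\qquad\gamma_j(t)=(1+t/N)p_j,\qquad x^0=0.$$

Choose small neighborhoods $\Omega_j$ of the segments and $\Omega_0$ of $x^0$. For small $\delta$, every $u_i'$ with $\|u_i'-u_i\|\le\delta$ maps $\Omega_j$ into $I$ for all $j\ne i$, including $j=0$.

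**Step 2: breaking pairs.** Suppose $\|u_j'-u_j\|=\delta$. Translate $\gamma_j$ slightly along the level sets of $u_j$, obtaining a segment $\gamma$ in $\Omega_j$ with $u_j'\circ\gamma\ne\mathrm{id}$. This is possible because these translates fill a set with interior.

For small $\delta$, Lemma C.3 applies to $A=u_j'\circ\gamma$. So, in the family $\Phi_u=\sigma\circ u$ based at $u_j$, the neuron $u_j'$ breaks a pair in $\Omega_j$. Apply Observation C.2 to each of these spheres, and add two disjoint open subsets of $\Omega_0$ to the list. Given inputs meeting all the sets, let $E$ collect the resulting pairs.

**Step 3: the trap.** Start with first layer $(u_j)$. If $L>2$, choose each later backbone layer to separate its distinct inputs, using an interval on which $\sigma$ is strictly monotone. This backbone lies in $\mathcal U(E)$.

Follow any path in $\mathcal U(E)$. While $\|u_i'-u_i\|\le\delta$ for all $i$, a pair in $\Omega_j$ can be separated only by neuron $j$. That neuron must therefore preserve the strict order of the pair. By Step 2, no neuron can be the first to reach distance $\delta$. So the inputs in $\Omega_0$ remain tied along the whole path. $\square$

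Lemmas C.1 and C.4 prove (1)⇒(2) and the last sentence of Theorem 2.

### C.4 Traps at a layer of width one

**Lemma C.5.** Suppose $\sigma$ is admissible and has a plateau. The conclusion of Lemma C.4 holds for $L=3$ and $(d_0,d_1,d_2)=(2,2,1)$.

*Proof.* Shifts and sign changes of the argument and value of $\sigma$ can be absorbed in the weights. So assume that $\sigma=0$ on $[-\eta,0]$ and that $\sigma$ is strictly increasing on $[0,\eta]$. Write inputs as $(s,t)$, and consider
$$\Phi_\alpha=\sigma\circ u_1+a\,\sigma\circ u_2,\qquad\alpha=(u_1,u_2,a).$$
The base parameter $\alpha_0$ has $u_1=s$, $u_2=t$ and $a=1$. Write $\Phi_0(s,t)=\sigma(s)+\sigma(t)$.

Suppose $\alpha$ is close to $\alpha_0$ and breaks no pair. Then $\Phi_0(x)<\Phi_0(x')$ implies $\Phi_\alpha(x)\le\Phi_\alpha(x')$. If a coordinate of $x$ lies in an open interval on which $\sigma$ is strictly increasing, perturbing it in both directions gives
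$$\Phi_0(x)=\Phi_0(x')\ \Longrightarrow\ \Phi_\alpha(x)=\Phi_\alpha(x').\tag{2}$$

**Step 1: the plateau endpoints are fixed.** Apply (2) with $s=\eta/2$ and $t$ near $-\eta/2$. There the second neuron vanishes and $u_1\in(0,\eta)$, so $u_1$ does not depend on $t$. By symmetry, $u_1=A_1(s)$ and $u_2=A_2(t)$.

Let $J$ be one of the at most two plateaus. Applying (2) with $s=\eta/2$ and $t\in J$ shows that $\sigma$ is constant on $A_2J$. This interval overlaps $J$, so $A_2J\subset J$.

Next take two points with $s=-\eta/2$ and $t\in A_2^{-1}(\operatorname{int}J)$. Their values remain equal under small changes of $\alpha$ and of the points. Since no pair is broken, $\sigma$ is constant on $A_2^{-1}J$, and so $A_2^{-1}J\subset J$.

The same holds for $A_1$. Both maps therefore fix every plateau endpoint. In particular, $u_1=\lambda_1s$ and $u_2=\lambda_2t$.

**Step 2: $\alpha=\alpha_0$ up to homogeneity.** If there are two finite endpoints, then $\lambda_1=\lambda_2=1$. Comparing $(\eta/2,0)$ and $(0,\eta/2)$ in (2) gives $a=1$.

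Otherwise, $\sigma$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. By (2), there is a function $\psi$ with
$$\psi(\sigma(s)+\sigma(t))=\sigma(\lambda_1s)+a\,\sigma(\lambda_2t)\qquad(s,t\ge0).$$
Setting $t=0$ and then $s=0$ shows that $\psi$ is continuous and additive on the range of $\sigma$, hence linear there. So
$$\sigma(\lambda_1s)=c\,\sigma(s)=a\,\sigma(\lambda_2s)$$
for a constant $c$. Thus $\lambda_1,\lambda_2$ lie in the closed multiplicative group $\Gamma$ of those $\lambda>0$ for which $\sigma(\lambda\,\cdot)$ is a multiple of $\sigma$.

If $\Gamma$ is discrete, then $\alpha=\alpha_0$. Otherwise $\Gamma=(0,\infty)$, and $\sigma(t)=Ct_+^q$ for some $q>0$. In that case we restrict the family to neurons with unit gradient, and again $\alpha=\alpha_0$.

**Step 3: the trap.** Every parameter of the family on a small sphere around $\alpha_0$ now breaks a pair. Take the open sets and the set $E$ from Observation C.2, and add two disjoint small open sets near $(-\eta/2,-\eta/2)$.

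Start with the second-layer pre-activation $\kappa\Phi_0+\eta/2$, where $\kappa>0$ is so small that its values on the inputs lie in $(0,\eta)$. This backbone lies in $\mathcal U(E)$. Along a path in $\mathcal U(E)$, the scalar pre-activation must preserve the strict order of every pair in $E$.

Write this pre-activation as $\kappa\Phi_\alpha+b$, normalizing the gradients in the homogeneous case. The condition that $\kappa>0$ and $\alpha$ lies inside the sphere is open along the path. It is also closed: the limit $\kappa=0$ would tie all pairs, and a limit of $\alpha$ on the sphere would violate one of the strict orders. So it holds throughout, and the inputs near $(-\eta/2,-\eta/2)$ remain tied. $\square$

Lemmas C.1, C.4 and C.5 prove (1)⇒(2) in Theorem 1. Corollary 4.1 follows from Theorems 1–3, since every point is GMR for a convex function that attains its minimum.

### C.5 Proof of Claim 3.2

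Use inputs $(x,1)$ with $x\in\mathbb R^2$, so that first-layer neurons are affine functions of $x$. Let $u_j(x)=\langle p_j,x\rangle-1$ for distinct unit vectors $p_1,\dots,p_k$.

Near $p_j$, choose a set $T_j$ of three non-collinear points at which $u_j>0$ and all other $u_i<0$. Label them by $u_j(x)$. Add the origin with label $1$. The net that outputs $\sum_j(u_j)_+$ has loss $1$.

Let $K_j$ be a closed circular cone around $u_j$, so thin that its nonzero elements have the same signs as $u_j$ on all inputs. Suppose $u_j'\in K_j$ for all $j$. By positive homogeneity of the later layers, the output is zero at the origin and is a multiple of $u_j'$ on $T_j$.

The loss is therefore at least $1$. If some $u_j'\in\partial K_j$, it is at least $1+\delta$ for a fixed $\delta>0$, because values on $T_j$ determine an affine function. So a component of $\{\text{loss}<1+\delta\}$ has infimum $1$.

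Loss zero is attainable. Let two neurons in each backbone layer carry the constant $1$ and a positive affine function that separates the inputs. The constant acts as a bias, and $n$ neurons then interpolate the labels by [6]. $\square$

## Appendix D: Proof of Theorem 4

A piecewise analytic $\sigma$ satisfying Assumption 2.1 is strictly monotone on some interval. So one neuron per layer can separate all inputs, and $F$ is onto by Lemma B.1.

**Part 1.** Every $Y$ is GMR for $g_{\rm R}$ [12, Theorem 2]. The loss $g_{\rm SP}$ has $n^n-n!$ sub-optimal strict local minima [12, Theorem 1], and these are not GMR. Apply Theorem 3.

**Parts 2 and 3.** Draw an arrow $i\to j$ when $y_i=x_j$, and let $C(Y)$ be the set of indices that lie on directed cycles. The proof of [12, Theorem 2] shows that
$$g_{\rm R}(Y)=\frac{h(0)}n\,|C(Y)|.$$

**Step 1: outputs on cycles cannot move.** Let $Y(t)$ be a path with non-increasing loss, and fix $t_0$. The data set is finite. So for $t$ near $t_0$, any $y_i(t)$ that is a data point equals $y_i(t_0)$. Hence $C(Y(t))\subset C(Y(t_0))$.

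Since $h(0)<0$, the size of $C(Y(t))$ is non-decreasing. Thus for $t$ slightly larger than $t_0$, the two sets coincide and their outputs are unchanged. The set of times up to which all outputs indexed by $C(Y(0))$ have stayed fixed is therefore closed and can always be extended to the right. These outputs are constant along the whole path.

**Step 2: a parameter that is not GMR.** Almost surely, the Gaussian inputs are distinct and eventually meet all the open sets of Lemma C.4 or C.5. For all large $n$ there is then a trap. Take $v$ in the set $\mathcal T$ of Lemma C.1.

Choose one index $i$ from each class. By Lemma B.1, there is a head that outputs $x_i$ on the class of $i$. Each chosen index has a self-loop.

By Step 1, the outputs at the chosen indices stay fixed and distinct along every non-increasing path. So the backbone never reaches $\partial\mathcal T$, where two classes would merge. Two inputs therefore remain tied and cannot both lie on cycles. The loss never reaches its global minimum $h(0)$. $\square$
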